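# Hidden Unit Specialization in Wide ReLU Networks: Exact Learning Curves at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs learning in soft committee machines with $K$ rectified linear units (ReLU) and $N$ inputs. Student and teacher have matching architecture, the inputs are Gaussian and the labels are free of noise. The teacher vectors are orthonormal and the student vectors are normalized. For $\alpha KN$ examples, in the limit $N\to\infty$ followed by $K\to\infty$, we prove an explicit formula for the quenched free energy at every $\alpha>0$ and every temperature $T>0$. Neither replica symmetry nor site symmetry is assumed. The hidden units specialize continuously at $\alpha_c=2\pi T+\pi/2-1$, as predicted by a replica calculation. For $T\ge 1/16$ the entire learning curve is continuous. At sufficiently low temperature it also has a jump close to $\alpha=1$, inside the specialized phase. All patterns of positive and negative specialization have the same free energy to leading order.

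**Keywords:** Neural Networks, Machine Learning, Statistical Physics

## 1. Introduction

A layered network can reproduce a teacher only if its hidden units take on different tasks. In the statistical physics of learning, this specialization appears as a phase transition at a critical number of examples. For soft committee machines with three or more sigmoidal units, the transition was found to be discontinuous [1, 2].

Oostwal, Straat and Biehl [3] reported a continuous transition for ReLU networks. For many hidden units, they located it at a rescaled training set size of $2\pi$. Above this value they found two specialized states of equal performance. Their analysis takes the limit of infinite temperature, in which training and generalization error coincide, and it minimizes the free energy over site-symmetric configurations only. Other activation functions were treated in the same framework in [4].

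Finite temperatures have since been studied with the replica method. The closest work is that of Afanah and Rosenow [5]. With a replica-symmetric and site-symmetric ansatz, they derived the potential (3) below, the critical value $\alpha_c$ and the square-root onset of specialization. They left the stability of the ansatz open. Pérez Ortiz et al. [6] gave a replica analysis of networks with weight decay, where the specialization transition itself becomes discontinuous at low temperature. Aubin et al. [7] proved a replica formula for Bayes-optimal committee machines of fixed width. That theorem does not apply here, because a student at $T>0$ allows for label noise which the teacher does not produce.

Our aim is to remove both restrictions of [3] for wide ReLU networks, and to do so rigorously. We prove the formula predicted in [5] at all temperatures and determine which of its saddle points describes equilibrium. We also obtain two effects which are not reported in [3, 5]. At low temperature, the continuous transition is followed by a discontinuous one. At every temperature, the two specialized states of [3] belong to a family of $2^K$ sign patterns with equal limiting free energy.

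Section 2 defines the model and outlines the method. Section 3 states and discusses the results, and Section 4 lists open questions. All proofs are given in the Appendix.

## 2. Model and Analysis

### 2.1 Network architecture and student teacher scenario

The student has weights $W=(\mathbf w_1,\dots,\mathbf w_K)\in\mathbb R^{N\times K}$ with $|\mathbf w_k|^2=N$. Its output for an input $\xi\in\mathbb R^N$ is

$$\sigma(x)=\frac1{\sqrt K}\sum_{k=1}^K\max\{0,x_k\},\qquad x=\frac{W^\top\xi}{\sqrt N}.$$

The teacher has weights with $W^{*\top}W^*=NI$, local potentials $x^*$ and output $\sigma(x^*)$. We draw $P=\lfloor\alpha KN\rfloor$ independent standard Gaussian inputs $\xi^\mu$, and the training energy is

$$E(W)=\frac12\sum_{\mu=1}^P\big(\sigma(x^\mu)-\sigma(x^{*\mu})\big)^2 .$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, a dot is the associated scalar product, and $\|\cdot\|$ is the operator norm.

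### 2.2 Generalization error and order parameters

The order parameters are the full matrices $R=W^\top W^*/N$ and $Q=W^\top W/N$. We put $G=Q-RR^\top$ and write $r_i$ for the norm of the $i$-th row of $R$.

With $\mathbf e=(1,\dots,1)/\sqrt K$, the output splits as

$$\sigma(x)=\tfrac12\,\mathbf e\cdot x+\sigma_0(x),\qquad \sigma_0(x)=\frac1{2\sqrt K}\sum_k|x_k| .$$

For standard Gaussians $x,x'$ with correlation $t$, the covariance of $|x|/2$ and $|x'|/2$ is

$$\kappa(t)=\frac{t\arcsin t+\sqrt{1-t^2}-1}{2\pi}=\sum_{n\ge1}\kappa_nt^{2n},\qquad \kappa_n>0 .$$

Let $v=\kappa(1)=\frac14-\frac1{2\pi}$. The generalization error $\epsilon_g=\frac12\mathbb E(\sigma(x)-\sigma(x^*))^2$ then satisfies

$$2\epsilon_g=\tfrac14\,\mathbb E(\mathbf e\cdot x-\mathbf e\cdot x^*)^2+\frac1K\sum_{i,j}\big[\kappa(Q_{ij})-2\kappa(R_{ij})\big]+v. \tag{1}$$

### 2.3 Thermal equilibrium at finite temperature

Let $dW$ be the product of the uniform probability measures on the $K$ spheres. At temperature $T=1/\beta$, the student is drawn from the density

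$$e^{-\beta E(W)}/Z,\qquad Z=\int dW\,e^{-\beta E(W)}. \tag{2}$$

The rescaled training set size of [3] is $\beta\alpha$ in our notation.

For $0\le q<1$ and $q\le r\le\sqrt q$, define

$$\gamma=1-q,\qquad V=v-\kappa(q),\qquad \lambda=T+V,\qquad B=v-2\kappa(r)+\kappa(q),$$

$$F(r,q)=s(r,q)-\alpha\Big[\ln(\beta\lambda)+\frac B\lambda\Big],\qquad s(r,q)=\frac{q-r^2}{\gamma}+\ln\gamma . \tag{3}$$

We write $V(u)$ and $\lambda(u)$ when $q$ is replaced by $u$. The central quantity is

$$\Phi=\max_{0\le q<1}\ \min_{q\le r\le\sqrt q}F(r,q). \tag{4}$$

The inner minimizer $r(q)$ is unique. We denote by $\mathcal S$ the set of pairs $(r(q),q)$ for which $q$ attains the maximum.

### 2.4 Outline of the analysis

The upper bound on $\ln Z$ starts from an inequality at finite $K$. Its proof combines Mourrat's contact point argument [8] with the Ghirlanda–Guerra identities [9]. The symmetry of overlap matrices which it uses goes back to Panchenko [10]. Related results for perceptrons appear in [11, 12, 13], and we claim no novelty for this technique.

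For the lower bound we condition on a message passing iteration, following Bolthausen [14] and later work on perceptrons [15, 16, 17]. We then plant a student near the last iterate and show that the data hardly change, in the spirit of quiet planting [18].

Two inequalities make the bounds meet at all temperatures. Lemma 2 shows that every point of $\mathcal S$ is globally stable. Lemma 3 shows that unequal specialization of the hidden units is never favorable.

## 3. Results and Discussion

### 3.1 Free energy and equilibrium states

**Theorem 1.** *Consider the model of Section 2 with any $\alpha>0$ and $T>0$.*

*(a) The quenched free energy converges:*

$$\lim_{K\to\infty}\limsup_{N\to\infty}\ \mathbb E\,\Big|\frac{\ln Z}{KN}-\frac\Phi2\Big|=0 .$$

*(b) Let $\delta>0$ and draw $W$ from (2). With probability tending to one in the same double limit, there is a pair $(r,q)\in\mathcal S$ such that*

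$$|\epsilon_g-v+\kappa(r)|<\delta,\qquad \frac1K\sum_{i\ne j}Q_{ij}^2<\delta,$$

$$\frac1K\sum_i\Big[(r_i-r)^2+\big(\max_j|R_{ij}|-r\big)^2\Big]<\delta .$$

*(c) Let $(r,q)\in\mathcal S$ and $\delta>0$, and let $D=D_K$ be arbitrary signed permutation matrices. Then (a) remains true when the integral defining $Z$ is restricted to $|R-rD|^2\le\delta K$.*

By (b), almost every student unit has an overlap of magnitude close to $r$ with one teacher unit, and little overlap with the others. This structure is part of the ansatz in [3, 5], and here it is a conclusion. We call $v-\kappa(r)$, for $(r,q)\in\mathcal S$, a *limiting error*.

### 3.2 Learning curves

**Theorem 2.** *Let $\alpha_c=2\pi(T+v)=2\pi T+\frac\pi2-1$.*

*(a) For $\alpha\le\alpha_c$ we have $\mathcal S=\{(0,0)\}$, and the limiting error is $v$. For $\alpha>\alpha_c$, every point of $\mathcal S$ has $r>0$. As $\alpha\downarrow\alpha_c$, uniformly on $\mathcal S$,*

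$$r^2=\frac{\alpha/\alpha_c-1}{5/6+\beta v}\,(1+o(1)).$$

*(b) The set $\mathcal S$ is a single point for almost all $(\alpha,T)$. If $T\ge1/16$, it is a single point for every $\alpha$ and depends continuously on $\alpha$.*

*(c) There are an interval $\mathcal I\subset(0,v)$ of positive length and a $T_0>0$ such that, for $T<T_0$, no limiting error lies in $\mathcal I$ for any $\alpha$. The limiting errors lie above $\mathcal I$ for $\alpha\le1$. Given $\delta>0$, they lie below $\mathcal I$ for all $\alpha\ge1+\delta$ once $T$ is small enough.*

Since $\beta\alpha_c=2\pi+(\pi/2-1)\beta$, the threshold of [3] is recovered as $\beta\to0$. Part (a) also confirms the expansion obtained in [5].

At low temperature, the learning curve has three stages. The error stays on the plateau $v\approx0.091$ up to $\alpha_c\approx0.571$. It then leaves the plateau continuously. Near one example per weight, it jumps across $\mathcal I$. This jump is a finite temperature counterpart of the perfect Bayes-optimal generalization at $\alpha=1$ discussed in [6].

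### 3.3 Competing specialized states

The choices $D=I$ and $D=-I$ in Theorem 1(c) correspond to the two states of [3]. The theorem shows that each unit may choose its sign separately, at any temperature.

The mechanism extends an observation made in [3]. Reversing a weight vector leaves $\sigma_0$ unchanged, and a correction of rank one repairs the linear part of the output. The resulting free energies agree up to $o(KN)$, which does not imply equal Gibbs weights.

## 4. Conclusion and Outlook

We have determined the equilibrium learning curves of wide ReLU networks without a high-temperature limit or a symmetry ansatz. The onset of specialization is continuous at every temperature. The continuity of the whole curve, however, is lost when the temperature is low.

The results concern the limit $N\to\infty$ followed by $K\to\infty$. They do not decide the order of transitions at fixed $K$, and they do not describe training dynamics. Sigmoidal units are not covered either, since our upper bound uses $\kappa\ge0$, which fails for odd activations. These cases, as well as mismatched widths, are natural subjects for further work.

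## Appendix A. Mathematical Details

We write $\zeta,\zeta'$ for independent standard Gaussian vectors unless another law is specified. The symbol $\mathrm{KL}(\cdot)$ denotes relative entropy with respect to the standard Gaussian law. A term $o_K(1)$ vanishes as $K\to\infty$.

### A.1 The scalar potential

Define

$$\Omega(w)=\frac{\kappa'(\sqrt w)}{\sqrt w}=\frac1{2\pi}\int_0^1\frac{dt}{\sqrt{1-t^2w}}=\sum_{n\ge0}\Omega_nw^n .$$

This function is increasing and log-convex. From $\Omega_{n+1}/\Omega_n=(n+\frac12)^2/[(n+1)(n+\frac32)]$ we get

$$(1-w)\Omega'(w)=\sum_n\Big(\frac1{n+3/2}-\frac12\Big)\Omega_nw^n .$$

Thus $\chi(w)=(1-w)\Omega'(w)/\Omega(w)$ is the mean of a decreasing sequence under the weights $\Omega_nw^n$. It follows that $\chi$ is decreasing and $\chi\le1/6$. In particular, $(1-w)\Omega(w)$ is strictly decreasing.

On the domain of $F$ we have $0<B\le V<\lambda$, because $B\ge\sum_n\kappa_n(1-r^{2n})^2$ and $q\le r$. In the variable $w=r^2$,

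$$\partial_wF=\frac{\alpha\Omega(w)}\lambda-\frac1\gamma,\qquad \partial_qF=\frac{q-w}{\gamma^2}-\frac{\alpha\kappa'(q)B}{\lambda^2}.$$

So $F$ is strictly convex in $w$. The minimizer $r(q)\in[q,\sqrt q]$ is therefore continuous, and it takes every value in $[0,1)$. The function $\varphi(q)=F(r(q),q)$ is differentiable on $(0,1)$ by the envelope theorem. Since $\varphi(q)\le q+\ln(1-q)$, its maximum is attained.

Put $\eta(u)=1-\alpha(1-u)\Omega(u^2)/\lambda(u)$. Direct calculation gives

$$\frac{d}{du}F(u,u)=\frac u{1-u}\Big[(1-\eta(u))\Big(1+\frac T{\lambda(u)}\Big)-1\Big], \tag{5}$$

and $\varphi(u)=F(u,u)-L(u)$, where

$$L(u)=\frac1{1-u}\int_{u^2}^{u}\Big[1-(1-\eta(u))\frac{\Omega(w)}{\Omega(u^2)}\Big]_+dw . \tag{6}$$

**Lemma 1.** *At every critical point $q\in(0,1)$ of $\varphi$, the value $r=r(q)$ satisfies $q<r<\sqrt q$ and*

$$\alpha\gamma\,\Omega(r^2)=\lambda,\qquad q-r^2=\alpha\gamma^2\kappa'(q)B/\lambda^2 . \tag{7}$$

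*Proof.* If $r=q$, then $\partial_wF\ge0$, so $\eta(q)\le0$ and $\varphi'(q)>0$ by (5). If $r=\sqrt q$, then $\partial_wF\le0$ and $\partial_qF<0$, so $\varphi'(q)=\partial_wF+\partial_qF<0$. Hence $r$ is interior and both derivatives vanish. ∎

Consequently, for $(r,q)\in\mathcal S$ with $q>0$, the integrand of $L(q)$ vanishes for $w\ge r^2$. The upper limit in $L(q)$ may then be replaced by $1$.

For $(r,q)\in\mathcal S$ and $u=q+\gamma a\in[q,1)$, set

$$c(a)=\frac{\kappa(u)-\kappa(q)}\lambda,\qquad c_0=\frac{\gamma\kappa'(q)}\lambda,$$

$$\Theta(u)=a+\ln(1-a)+\alpha\Big[-c(a)-\ln(1-c(a))+\frac B\lambda\big(c(a)-c_0a\big)\Big].$$

**Lemma 2.** *For $(r,q)\in\mathcal S$, the derivative (5) is nonnegative at $u=q$, and $\Theta\le0$ on $[q,1)$.*

*Proof.* Suppose that (5) is negative at $q$, so that $q>0$. Let $u_0$ be the largest zero of (5) in $[0,q)$. Then $F(u_0,u_0)>F(q,q)$. We claim that $L(u_0)\le L(q)$, which contradicts the maximality of $\varphi(q)$.

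The claim is clear if $u_0=0$. Otherwise the bracket in (5) vanishes at $u_0$. As $\lambda(u)$ decreases, this gives $\eta(u_0)<\eta(q)$. Substituting $w=w_u(t)=u^2+(1-u^2)t$ in (6) yields

$$L(u)\le(1+u)\int_0^1\Big[1-(1-\eta(u))\exp\int_0^t\frac{\chi(w_u(t'))}{1-t'}\,dt'\Big]_+dt,$$

with equality at $u=q$. Since $\chi$ decreases, the right side is larger at $q$ than at $u_0$. This proves the first assertion.

For the second, note that $\Theta(q)=\Theta'(q)=0$ and $\Theta(u)\to-\infty$ as $u\to1$. It suffices to bound $\Theta$ at a critical point $u>q$. Let

$$j(u)=u+\ln(1-u)-\alpha\ln\lambda(u),\qquad j'(u)=-\frac{u\,\eta(u)}{1-u}.$$

Up to affine functions of $u$, we have

$$j(u)-\Theta(u)=\alpha\Big(1-\frac B\lambda\Big)\frac{\kappa(u)}\lambda,\qquad F(u,u)-j(u)=\frac{\alpha T}{\lambda(u)} .$$

Both expressions are convex. So $F(u,u)-\Theta(u)$ is convex, and its derivative at $q$ is nonnegative by the first assertion. Using also $\varphi(u)\le\varphi(q)$, we obtain

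$$\Theta(u)\le F(u,u)-F(q,q)\le L(u)-L(q).$$

It remains to show $L(u)\le L(q)$. If $\eta(u)\le0$, then $L(u)=0$, so assume $\eta(u)>0$.

The convexity of $j-\Theta$ and $\Theta'(u)=\Theta'(q)=0$ give $j'(u)\ge j'(q)$. Hence $q>0$ and $\eta(u)\le\vartheta\,\eta(q)$, where $\vartheta=(1-u)/(1-q)<1$. By log-convexity,

$$\frac{\Omega(u^2+t)}{\Omega(u^2)}\ge\varrho(t):=\frac{\Omega(q^2+t)}{\Omega(q^2)}\ge1 .$$

The integrand of $L(u)$ at $w=u^2+t$ is therefore at most

$$\big[1-(1-\vartheta\eta(q))\varrho(t)\big]_+\le\vartheta\,\big[1-(1-\eta(q))\varrho(t)\big]_+ .$$

Integration gives $L(u)\le L(q)$. ∎

In particular $\Theta''(q)\le0$, that is,

$$\alpha\gamma^2\big[\kappa'(q)^2+B\kappa''(q)\big]/\lambda^2\le1 . \tag{8}$$

**Lemma 3.** *Let $r_1,\dots,r_K\in[0,1)$, define $\bar r\ge0$ by $\kappa(\bar r)=\frac1K\sum_i\kappa(r_i)$, and let $\bar q\in[\bar r^2,\bar r]$. There are $q_i\in[r_i^2,r_i]$ with*

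$$\frac1K\sum_i\kappa(q_i)\ge\kappa(\bar q),\qquad \frac1K\sum_is(r_i,q_i)\le s(\bar r,\bar q)-\frac\Delta2,$$

*where $\Delta=\ln(1-\bar r^2)-\frac1K\sum_i\ln(1-r_i^2)\ge0$. If $\bar r$ stays away from $1$, then $\Delta\to0$ implies $\frac1K\sum_i(r_i-\bar r)^2\to0$.*

*Proof.* The curves $q_\theta(r)=r(\theta+r)/(1+\theta r)$, $0\le\theta\le1$, interpolate between $r^2$ and $r$. Choose $\theta$ with $q_\theta(\bar r)=\bar q$ and put $q_i=q_\theta(r_i)$.

We have $s(r,q_\theta)=\theta r-\ln(1+\theta r)+\ln(1-r^2)$. Therefore

$$\frac{d}{d\kappa(r)}\Big[s(r,q_\theta)-\tfrac12\ln(1-r^2)\Big]=-\frac{1-\theta^2(1-r^2)/(1+\theta r)}{(1-r^2)\,\Omega(r^2)},$$

which is nonincreasing in $r$. Likewise, $\ln(1-r^2)$ is strictly concave in $\kappa(r)$. Jensen's inequality gives the assertions on $s$ and $\Delta$.

For the remaining inequality we show that $\kappa(q_\theta)$ is convex in $\kappa(r)$. With $\psi(r)=r(1-r)\kappa''(r)/\kappa'(r)$, the logarithmic derivative of its slope $q_\theta'\kappa'(q_\theta)/\kappa'(r)$ is

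$$\frac{q_\theta''}{q_\theta'}+\frac{q_\theta'\,\psi(q_\theta)}{q_\theta(1-q_\theta)}-\frac{\psi(r)}{r(1-r)} .$$

This is nonnegative because of three facts:

- $q_\theta''=2(1-\theta^2)/(1+\theta r)^3\ge0$.
- $\psi(r)=\sqrt{(1-r)/(1+r)}\,/\,(2\pi\Omega(r^2))$ is decreasing, and $q_\theta\le r$.
- The ratio of $q_\theta/(1-q_\theta)$ to $r/(1-r)$ is $(\theta+r)/(1+r)$, which is nondecreasing. Hence $q_\theta'/(q_\theta(1-q_\theta))\ge1/(r(1-r))$. ∎

### A.2 Proof of Theorem 2

**(a)** If $\alpha>\alpha_c$, then $\eta<0$ near $0$. By (5) and (6), $\varphi$ increases there, so all maximizers are positive.

Conversely, let $q>0$ be a maximizer. We have $\kappa(q)\le vq^2$ and, by convexity, $2\pi\Omega(w)\le1+(\frac\pi2-1)w$. So (7) gives

$$\frac\alpha{\alpha_c}=\frac{\lambda}{T+v}\cdot\frac1{2\pi\gamma\,\Omega(r^2)}\ge\frac{1+q}{1+(\pi/2-1)q}>1 .$$

This proves the first two claims and shows that $q\to0$ as $\alpha\downarrow\alpha_c$. Expanding (7) yields

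$$\alpha/\alpha_c=1+q-r^2/6+O(q^2),\qquad q=(1+\beta v)r^2+O(q^2),$$

and the stated asymptotics follow.

**(b)** The function $\Phi$ is locally Lipschitz in $(\alpha,T)$, hence differentiable almost everywhere. At a point of differentiability, all maximizers give the same derivatives in $\alpha$ and $T$. They therefore share the values

$$h_1=\ln\lambda+B/\lambda,\qquad h_2=1/\lambda-B/\lambda^2>0 .$$

Now $h_1=\ln\lambda+1-h_2\lambda$ is strictly increasing in $\lambda$ for $\lambda<1/h_2$, and this range contains all maximizers since $B>0$. Thus $\lambda$, and with it $q$, is unique.

Next let $T\ge1/16$, and consider a critical point $q\in(0,1)$ of $\varphi$. Put $w=r(q)^2$, $b_0=(q-w)/\gamma$ and $c_0=\gamma\kappa'(q)/\lambda$. Since $\gamma\kappa'(q)\le\min\{V,1/16\}$, we have $c_0\le1/2$.

The first equation of (7) holds near $q$. Differentiating it gives

$$w'=\frac{(1-c_0)(1+b_0)}{\chi(w)}\ge6(1-c_0)(1+b_0).$$

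Differentiating $\gamma^2\varphi'=q-w-\alpha\gamma^2\kappa'(q)B/\lambda^2$ and using (7), we find

$$\begin{aligned}\gamma^2\varphi''&=1+(1-c_0)(2b_0-w')-(q-w)\Big[\frac{\kappa''(q)}{\kappa'(q)}+\frac{\kappa'(q)}B\Big]\\&\le1+2b_0(1-c_0)-6(1-c_0)^2(1+b_0)<0 .\end{aligned}$$

Every critical point in $(0,1)$ is thus a strict local maximum, so there is at most one. Together with (a), this gives uniqueness. Continuity follows by compactness.

**(c)** Let $\alpha_0(q)=V/(\gamma\Omega(q^2))$. As $q\to1$,

$$\alpha_0(q)=1+\frac{2}{3\pi}\sqrt{2\gamma}+O(\gamma).$$

Fix $q_0\in(0,1)$ with $\alpha_0>1$ on $[q_0,1)$, and fix $q_1\in(\sqrt{q_0},1)$. By the first assertion of Lemma 2, a positive maximizer satisfies

$$\alpha\ge\frac{\lambda^2}{(\lambda+T)\,\gamma\,\Omega(q^2)}\ge\alpha_0(q).$$

So for $\alpha\le1$ all maximizers lie below $q_0$.

For $q\le q_1$ we have $\varphi(q)\le\alpha\ln T-\alpha\ln V(q_1)$. On the other hand, $V(1-T)\le T/4$ gives $\varphi(1-T)\ge\ln T-2\alpha$ for $T<1$. Hence, for $\alpha\ge1+\delta$ and $T$ small in terms of $\delta$, all maximizers exceed $q_1$.

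Apply this with $1+\delta=\min_{[q_0,q_1]}\alpha_0$. For small $T$, no maximizer then lies in $[q_0,q_1]$ for any $\alpha$. Since $q\le r\le\sqrt q$, we can take $\mathcal I=[\,v-\kappa(q_1),\ v-\kappa(\sqrt{q_0})\,]$. ∎

### A.3 An upper bound at finite width

Fix $K$ and let $P/N\to\rho$. Let $(\omega_\mu,y_\mu)$ be i.i.d., where $\omega_\mu$ is an arbitrary mark and $y_\mu\in\mathbb R^K$ is square integrable. Suppose that $W^{*\top}\xi^\mu/\sqrt N=y_\mu$, and that the components of the $\xi^\mu$ orthogonal to $W^*$ are independent standard Gaussians.

Let $h(\omega,x)$ be measurable and continuous in $x$. Assume that for every $\varepsilon>0$ there is an integrable $C_\varepsilon$ with $h\le C_\varepsilon(\omega)+\varepsilon|x|^2$. Define

$$\mathcal B(R,Q)=\inf_{0<\Gamma\le G}\Big\{\tfrac12\big[\operatorname{tr}\Gamma^{-1}G-K+\ln\det\Gamma\big]+\rho\,\mathbb E\ln\mathbb E_\zeta\,e^{h(\omega,\,Ry+z+\Gamma^{1/2}\zeta)}\Big\}, \tag{9}$$

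with an independent $z\sim\mathcal N(0,G-\Gamma)$. Set $\mathcal B=-\infty$ if $\det G=0$.

**Proposition 1.** *Let $dW$ be the measure of Section 2.3 or the uniform law on $\{Q=I\}$. For a closed set $\mathcal A$ of order parameters, put*

$$Z_{\mathcal A}=\int_{\mathcal A}dW\exp\sum_\mu h(\omega_\mu,x^\mu).$$

*Then $\mathbb E\,(N^{-1}\ln Z_{\mathcal A}-m)_+\to0$ for every real $m\ge\sup_{\mathcal A}\mathcal B$.*

*Proof.* **Step 1: reductions.** Let $\Xi$ be the matrix with rows $\xi^\mu$. We have

$$h\le\min\{h,n\}+(C_\varepsilon-n)_++\varepsilon|x|^2,\qquad \sum_\mu|x^\mu|^2\le K\|\Xi\|^2,$$

and $\mathbb E\|\Xi\|^2=O(N)$. So we may assume that $h$ is bounded above.

Such an $h$ is a decreasing limit of potentials which are bounded and Lipschitz in $x$, uniformly in $\omega$. Writing $\Gamma=G^{1/2}\Gamma'G^{1/2}$ shows that the corresponding functions (9) are upper semicontinuous. They decrease to $\mathcal B$, so their suprema over the compact set $\mathcal A$ converge. After mollifying, we may assume that $h$ and its first two derivatives are bounded.

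The law of $(R,Q)$ has density $N^{O(1)}(\det G)^{(N-2K-1)/2}$. Given $(R,Q)$, we have $W=W^*R^\top+W'G^{1/2}$, where $W'$ is a uniform frame orthogonal to $W^*$. The conditional free energy per input dimension is Lipschitz in $(R,G^{1/2})$, with a constant bounded in $L^1$. Its variance is $O(1/N)$ by the Efron–Stein inequality.

By a finite covering, it suffices to bound its expectation for one pair $(R,Q)$. Absorb $Ry$ and $G^{1/2}$ into $h$. We are left with standard Gaussian inputs and a uniform frame, $W^\top W=NI$. We must show

$$\limsup N^{-1}\mathbb E\ln Z\le\mathcal B_\Gamma,$$

where $\mathcal B_\Gamma$ is the expression in braces in (9) for $R=0$, $G=I$ and a fixed $0<\Gamma\le I$.

**Step 2: interpolation.** Put $W^{(1)}=W$ and $W^{(2)}=W\otimes W/\sqrt N$. Let $H_1,H_2$ be standard Gaussian matrices of the same shapes. Let $Y_1,Y_2$ be square matrices of sizes $K$ and $K^2$. Define

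$$x_t^\mu=\sqrt t\,W^\top\xi^\mu/\sqrt N+\sqrt{1-t}\,(z_\mu+\Gamma^{1/2}\zeta_\mu),$$

$$p_N(t,Y)=\frac1N\,\mathbb E\ln\int dW\,\mathbb E_\zeta\exp\Big\{\sum_\mu h(\omega_\mu,x_t^\mu)+\sum_{j=1,2}(H_jY_j)\cdot W^{(j)}\Big\}.$$

Let $\langle\cdot\rangle$ be the Gibbs average over $(W,\zeta)$. For replicas $l,l'$, put

$$O_{ll'}=\frac{W_l^\top W_{l'}}N,\qquad S_{ll'}=\frac1N\sum_\mu\nabla h(\omega_\mu,x^\mu_{t,l})\,\nabla h(\omega_\mu,x^\mu_{t,l'})^\top,$$

and let $\bar O=\mathbb E\langle O_{12}\rangle$. Gaussian integration by parts gives

$$\partial_tp_N=-\tfrac12\mathbb E\langle(O_{12}-I+\Gamma)\cdot S_{12}\rangle,\qquad \nabla_{Y_1}p_N=Y_1(I-\bar O). \tag{10}$$

At $t=0$, uniformly for bounded $Y$,

$$p_N(0,Y)\le\mathcal B_\Gamma+\tfrac12\operatorname{tr}Y_1\Gamma Y_1^\top+\tfrac12|Y_2|^2+o(1). \tag{11}$$

To see this, first average over $H_2$ by Jensen's inequality. Then compare $W$ with a matrix $\widetilde W$ of independent $\mathcal N(0,\Gamma)$ rows, for which the average of $e^{(H_1Y_1)\cdot\widetilde W}$ is $\exp(\frac12\operatorname{tr}H_1Y_1\Gamma Y_1^\top H_1^\top)$. The polar factor of $\widetilde W$ is a uniform frame, independent of $\widetilde W^\top\widetilde W$. By Cramér's theorem, $\widetilde W^\top\widetilde W/N$ lies in any fixed neighborhood of $I$ with probability at least

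$$\exp\big\{-\tfrac N2[\operatorname{tr}\Gamma^{-1}-K+\ln\det\Gamma]-o(N)\big\}.$$

Restricting to this event and shrinking the neighborhood proves (11).

For $0<\varepsilon\le1$, let $(t_N,Y_N)$ maximize

$$p_N(t,Y)-\tfrac12\operatorname{tr}Y_1\Gamma Y_1^\top-|Y_2|^2+\varepsilon\ln|\det Y_1\det Y_2|-\varepsilon t \tag{12}$$

over $t\in[0,1]$ and $Y$. We have $-C\le p_N\le C+C|Y_1|+|Y_2|^2/2$. Hence the maximizers are bounded uniformly in $N$ and $\varepsilon$, and their inverses are bounded for fixed $\varepsilon$. Stationarity in $Y_1$ gives

$$\bar O-I+\Gamma=\varepsilon(Y_1^\top Y_1)^{-1}\ge0 . \tag{13}$$

**Step 3: identities at the maximizer.** The function $p_N$ is convex in $Y$. By maximality, its Taylor remainder at $Y_N$ is at most $C_\varepsilon|Y-Y_N|^2$ in a fixed neighborhood.

This bounds the mean thermal variance of $H_j^\top W^{(j)}/N$ by $C/N$. The random free energy is also convex in $Y$ and has variance $O(1/N)$. Comparing its gradient with difference quotients of step $N^{-1/4}$ shows that $\langle H_j^\top W^{(j)}\rangle/N$ is within $O(N^{-1/4})$ of its mean in $L^1$.

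Multiply $H_j^\top W_1^{(j)}/N$ by a bounded function $f$ of $n$ replicas which does not involve $H_1,H_2$. Integrate by parts and cancel the invertible matrix $Y_j$. This gives

$$n\,\mathbb E\langle f\phi_{1,n+1}\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle\phi_{12}\rangle+\sum_{l=2}^n\mathbb E\langle f\phi_{1l}\rangle+o(1), \tag{14}$$

whenever $\phi_{ll'}$ is a linear combination of entries of $O_{ll'}$ and $O_{ll'}\otimes O_{ll'}$.

Let $A_{12}$ be an entry of $O_{12}-O_{21}$. By (14), $2\mathbb E\langle A_{12}A_{13}\rangle=\mathbb E\langle A_{12}^2\rangle+o(1)$. Hence $A_{12}+A_{23}+A_{31}\to0$ in $L^2$.

Three numbers with sum zero satisfy $a^4+b^4+c^4=2(a^2b^2+b^2c^2+c^2a^2)$. Combining this with (14) for $\phi=A^2$, we get

$$\mathbb E\langle A_{12}^4\rangle=2\mathbb E\langle A_{12}^2A_{13}^2\rangle+o(1)=\mathbb E\langle A_{12}^4\rangle+\big(\mathbb E\langle A_{12}^2\rangle\big)^2+o(1).$$

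So $O_{12}$ is asymptotically symmetric.

Put $\widehat O=O-\bar O$ and $\mathcal C=\mathbb E\langle\widehat O_{12}\cdot S_{12}\rangle$. By (14) with $n=2,3$ and this symmetry,

$$\mathbb E\langle\widehat O_{13}\cdot S_{12}\rangle=\mathcal C/2+o(1),\qquad \mathbb E\langle\widehat O_{34}\cdot S_{12}\rangle=\mathcal C/3+o(1).$$

With $\operatorname{Cov}$ denoting the thermal covariance, it follows that

$$\begin{aligned}0&\le\frac1{N^2}\,\mathbb E\sum_{i,\mu}\Big(\sum_k\operatorname{Cov}\big(W_{ik},\partial_kh(\omega_\mu,x_t^\mu)\big)\Big)^2\\&=\mathbb E\langle(O_{12}-2O_{13}+O_{34})\cdot S_{12}\rangle=\mathcal C/3+o(1).\end{aligned}$$

**Step 4: conclusion.** The matrix $\mathbb E\langle S_{12}\rangle$ is positive semidefinite. Thus (10), (13) and Step 3 give $\partial_tp_N\le o(1)$ at the maximizer. If $t_N>0$, maximality would require $\partial_tp_N\ge\varepsilon$. Hence $t_N=0$ for large $N$.

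By (11), the maximum of (12) is at most $\mathcal B_\Gamma+O(\varepsilon)+o(1)$. Evaluate (12) at $t=1$, $Y_j=\varepsilon I$, and use $p_N(1,0)\le p_N(1,Y)$, which follows from Jensen's inequality. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### A.4 Gaussian approximation of the output

The next lemma is an instance of Chatterjee's second order Poincaré method [19].

**Lemma 4.** *Let $x=b+C\zeta\in\mathbb R^K$, where $\|C\|\le1$ and $b$ is centered Gaussian and independent of $\zeta$. Assume that $\|\operatorname{Cov}b\|=o(K)$ and that each $x_k$ has unit variance. Let $f$ be $\sigma(x)$ or $\sigma_0(x)$. Let $f'$ be its conditional expectation given $b$ and a fixed set of coordinates of $\zeta$. Then, in probability as $K\to\infty$:*

- *Given $b$, the vector $(f-\mathbb E_\zeta f,\ f'-\mathbb E_\zeta f,\ n\cdot\zeta)$ approaches the Gaussian with the same conditional covariance. This holds in bounded Lipschitz distance, uniformly over unit vectors $n$.*
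- *The conditional variances of $f$ and $f'$ differ from their means by $o_K(1)$.*

*Proof.* Smooth the activation so that its derivative changes only on $[-\delta,\delta]$ and its second derivative is $O(1/\delta)$. By the Poincaré inequality in $\zeta$, this changes the centered variables by $O(\sqrt\delta)$ in $L^2$.

After smoothing, a fixed linear combination $g(b,\zeta)$ of the three variables has bounded $\zeta$-gradient. This gradient is $O(1/(\delta\sqrt K))$-Lipschitz in $(b,\zeta)$, and so is

$$\mathcal T=\int_0^1\nabla_\zeta g(b,\zeta)\cdot\mathbb E_{\zeta'}\nabla_\zeta g\big(b,t\zeta+\sqrt{1-t^2}\,\zeta'\big)\,dt .$$

The Gaussian covariance identity gives

$$\mathbb E_\zeta\mathcal T=\operatorname{Var}_\zeta g,\qquad \frac{d}{d\tau}\mathbb E_\zeta e^{i\tau g}=-\tau\,\mathbb E_\zeta\,\mathcal Te^{i\tau g}.$$

By the Poincaré inequality, $\operatorname{Var}_\zeta\mathcal T=O(1/(\delta^2K))$ and $\operatorname{Var}_b\mathbb E_\zeta\mathcal T=O(\|\operatorname{Cov}b\|/(\delta^2K))$. Both assertions follow on letting $K\to\infty$ and then $\delta\to0$. ∎

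### A.5 The upper bound for wide networks

Apply Proposition 1 with $\omega=y=x^*$, $\rho=\alpha K$ and $h=-\frac\beta2(\sigma(x)-\sigma(x^*))^2$.

**Proposition 2.** *For any sequence of order parameters with $K\to\infty$, we have $\limsup 2\mathcal B/K\le\Phi$. If $2\mathcal B/K\to\Phi$, the inequalities in Theorem 1(b) hold eventually, for each $\delta>0$.*

*Proof.* Assume $G>0$. Define $\bar r$ as in Lemma 3, choose $\bar q$ with $r(\bar q)=\bar r$, and take the $q_i$ from that lemma. With $\Gamma_0=\operatorname{diag}(1-q_i)$, set

$$\Gamma=\Gamma_0^{1/2}\min\{\Gamma_0^{-1/2}G\Gamma_0^{-1/2},\,I\}\,\Gamma_0^{1/2},$$

where the minimum acts on eigenvalues. Then $\Gamma\le G$ and $\Gamma\le\Gamma_0\le I$. Applying $\ln t\le t-1$ to the eigenvalues below $1$ gives

$$\operatorname{tr}\Gamma^{-1}G-K+\ln\det\Gamma\le\sum_is(r_i,q_i)\le K\big[s(\bar r,\bar q)-\Delta/2\big]\le0 . \tag{15}$$

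Since $h\le0$, we may assume that $\bar q$ stays away from $1$. Otherwise the bound tends to $-\infty$.

Write $\bar V,\bar\lambda,\bar B$ for the values at $(\bar r,\bar q)$, and put

$$A=\tfrac14\mathbb E(\mathbf e\cdot x-\mathbf e\cdot x^*)^2+\frac1K\sum_{i\ne j}\kappa(Q_{ij}),\qquad A'=\frac1K\sum_i\Big[\kappa(r_i)-\sum_j\kappa(R_{ij})\Big].$$

The power series of $\kappa$ shows that

$$A\ge\frac{\kappa_1}K\sum_{i\neq j}Q_{ij}^2,\qquad A'\ge\frac{\kappa_2}K\sum_i\big(r_i-\max_j|R_{ij}|\big)^4 . \tag{16}$$

By (1), $2\epsilon_g=\bar V+\bar B+A+2A'$.

In (9) we have $x=b+\Gamma^{1/2}\zeta$ with $b=Rx^*+z$. Put $d=\sigma(x^*)-\mathbb E_\zeta\sigma(x)$ and $V_K=\mathbb E\operatorname{Var}_\zeta\sigma(x)\le1$. Then $\mathbb Ed^2=2\epsilon_g-V_K$, and

$$V_K=\tfrac14\mathbf e\cdot\Gamma\mathbf e+\frac1K\sum_{i,j}\big[\kappa(Q_{ij})-\kappa(Q_{ij}-\Gamma_{ij})\big]\le\bar V+A\le2\epsilon_g . \tag{17}$$

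Here we used $\mathbf e\cdot\Gamma\mathbf e\le\mathbf e\cdot G\mathbf e\le\mathbb E(\mathbf e\cdot x-\mathbf e\cdot x^*)^2$, together with $\kappa\ge0$, $1-\Gamma_{ii}\ge q_i$ and Lemma 3.

The output is $1$-Lipschitz in $\zeta$, so Gaussian concentration gives $\mathbb E_\zeta e^h\le3e^{-\min\{\beta,1\}d^2/8}$. If $\epsilon_g\to\infty$ along a subsequence, the bound therefore tends to $-\infty$. We may thus assume that $\epsilon_g$ is bounded. Then (16) gives $|Q|^2=O(K)$, and Lemma 4 applies.

Moreover, $d^2$ is uniformly integrable. Indeed, the Hermite components of $\sigma(x)-\sigma(x^*)$ of degree above $2n$ have total variance $O(\sum_{m>n}\kappa_m)$. The remaining polynomial is bounded in $L^4$ by hypercontractivity, and $d$ is a conditional expectation of $\sigma(x^*)-\sigma(x)$.

Since $\ln\mathbb E_\zeta e^h\le0$, we may truncate it from below and apply Lemma 4. This yields

$$-2\,\mathbb E\ln\mathbb E_\zeta e^h\ge\ln(1+\beta V_K)+\frac{2\epsilon_g-V_K}{T+V_K}-o_K(1).$$

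The right side decreases in $V_K$ on $[0,2\epsilon_g]$. So (15) and (17) give

$$\frac{2\mathcal B}K\le s(\bar r,\bar q)-\frac\Delta2-\alpha\Big[\ln\beta(\bar\lambda+A)+\frac{\bar B+2A'}{\bar\lambda+A}\Big]+o_K(1).$$

As $\bar B\le\bar\lambda-T$, the bracket increases strictly in $A$ and $A'$. At $\Delta=A=A'=0$, the bound equals $\varphi(\bar q)+o_K(1)\le\Phi+o_K(1)$.

Asymptotic equality forces $\Delta,A,A'\to0$, and it forces $(\bar r,\bar q)$ to approach $\mathcal S$. The second assertion now follows from (16) and Lemma 3. ∎

### A.6 The lower bound for wide networks

Fix $(r,q)\in\mathcal S$, $\delta_0>0$ and signed permutation matrices $D$. Let $Z_{\mathcal A}$ be the partition function (2) restricted to

$$\mathcal A=\{\,|R-rD|^2\le\delta_0K,\ \|Q\|\le4\,\}.$$

**Proposition 3.** *We have $\liminf_{K\to\infty}\liminf_{N\to\infty}\mathbb E\ln Z_{\mathcal A}/(KN)\ge\Phi/2$.*

*Proof.* **Step 1: a single example.** Let $\omega=(x^*,z)$ with independent $x^*\sim\mathcal N(0,I)$ and $z\sim\mathcal N(0,(q-r^2)I)$. Put

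$$b=rx^*+z,\qquad x=b+\sqrt\gamma\,\zeta,\qquad \bar\sigma(b)=\mathbb E_\zeta\sigma_0(x),\qquad d=\sigma_0(x^*)-\bar\sigma(b).$$

Then $\mathbb Ed^2=B$ and $\mathbb E\operatorname{Var}_\zeta\sigma_0(x)=V$. Define

$$U=e^{-\beta(\sigma_0(x)-\sigma_0(x^*))^2/2},\qquad \Lambda=-\ln\mathbb E_\zeta U .$$

Let $\pi_\omega$ be the law of $\zeta$ with density $e^\Lambda U$ relative to the Gaussian, and let $\bar\zeta(\omega)$ be its mean. We have

$$\tfrac12|\bar\zeta|^2\le\mathrm{KL}(\pi_\omega)\le\Lambda\le\tfrac\beta2(d^2+1).$$

By Gaussian concentration, these variables have exponential tails uniformly in $K$. This supplies the uniform integrability used below.

The covariance of $\zeta$ and $\sigma_0(x)$ given $\omega$ is $\sqrt\gamma\,\nabla\bar\sigma$. Lemma 4 therefore gives

$$2\,\mathbb E\Lambda\to\ln(\beta\lambda)+B/\lambda,\qquad \mathbb E\,\big|\bar\zeta-\sqrt\gamma\,d\,\nabla\bar\sigma/\lambda\big|^2\to0 . \tag{18}$$

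The coordinates of $\sqrt K\,\nabla\bar\sigma$ are i.i.d., bounded and centered, with variance $\kappa'(q)$. Hence, uniformly over symmetric matrices $0\le a\le I$,

$$\mathbb E\,\bar\zeta\cdot a\bar\zeta=\frac{Bc_0}\lambda\,\frac{\operatorname{tr}a}K+o_K(1). \tag{19}$$

In particular, $\alpha\gamma\,\mathbb E|\bar\zeta|^2\to q-r^2$ by (7).

For $\zeta\sim\pi_\omega$, let $\mathcal D(a)$ be the mean over $\omega$ of the relative entropy of $\sqrt a\,(\zeta-\bar\zeta)+\sqrt{I-a}\,\zeta'$. Let $a_j$ be the eigenvalues of $a$. We claim that, uniformly in $a$,

$$2\mathcal D(a)\le\frac1K\sum_j\Big[-c(a_j)-\ln(1-c(a_j))+\frac B\lambda\big(c(a_j)-c_0a_j\big)\Big]+o_K(1). \tag{20}$$

Centering lowers the relative entropy by $\frac12\bar\zeta\cdot a\bar\zeta$, which accounts for the last term by (19). The uncentered variable $\zeta_a=\sqrt a\,\zeta+\sqrt{I-a}\,\zeta'$ has density $e^\Lambda\,\mathbb E[U\mid\omega,\zeta_a]$. Here the conditional expectation refers to Gaussian $\zeta$.

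Under that Gaussian law, Lemma 4 shows that $\mathbb E[\sigma_0(x)\mid\omega,\zeta_a]-\bar\sigma$ is asymptotically $\mathcal N(0,\lambda\hat c)$ given $\omega$, where

$$\lambda\hat c=\frac1K\sum_{i,j}\kappa(q\delta_{ij}+\gamma a_{ij})-\kappa(q)\le\frac\lambda K\sum_jc(a_j).$$

The inequality holds because $\sum_{i,j}M_{ij}^{2n}\le\operatorname{tr}M^{2n}$ for symmetric $M$. Applied with $(\omega,\zeta_a)$ fixed, the same lemma shows that the remaining fluctuation of $\sigma_0(x)$ is asymptotically $\mathcal N(0,V-\lambda\hat c)$.

Up to $o_K(1)$, the relative entropy of $\zeta_a$ is thus that of $\mathcal N(\hat cd,\lambda\hat c(1-\hat c))$ with respect to $\mathcal N(0,\lambda\hat c)$. Its mean over $\omega$ is

$$\tfrac12\big[-\hat c-\ln(1-\hat c)+\hat cB/\lambda\big].$$

This expression is increasing and convex in $\hat c$, which proves (20).

**Step 2: the center of the state.** If $q=0$, then $\bar\zeta=0$ by symmetry. In that case we take $J=0$ below and omit the iteration. If $q>0$, define the Lipschitz map

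$$f(x^*,z)=\theta_K\,\gamma\,K\tanh(d/K)\,\nabla\bar\sigma(b)/\lambda,$$

with $\theta_K>0$ chosen so that $\alpha\mathbb E|f|^2=q-r^2$. By Step 1, $\theta_K\to1$ and $\mathbb E|f-\sqrt\gamma\,\bar\zeta|^2\to0$.

Let $\widetilde\Xi$ be the $P\times(N-K)$ matrix of input components orthogonal to $W^*$, divided by $\sqrt{N-K}$. Start from an independent $J^0$ with i.i.d. $\mathcal N(0,q-r^2)$ entries and $f^{-1}=0$, and iterate

$$z^t=\widetilde\Xi J^t-f^{t-1},\qquad f^t=f(x^*,z^t),\qquad J^{t+1}=\widetilde\Xi^\top f^t-J^tC_t^\top .$$

Here $f$ acts on rows, and $C_t=(N-K)^{-1}\sum_\mu\partial_zf(x^{*\mu},z^t_\mu)$.

We use the state evolution theorem for Lipschitz maps and matrix-valued iterates [20, 21]. For fixed $K$ and $t$, it states that the empirical law of the rows of $(x^*,z^0,\dots,z^t)$ converges in probability, in quadratic Wasserstein distance. In the limit the $z^l$ are jointly centered Gaussian and independent of $x^*$. The vector $z^0$ has covariance $(q-r^2)I$ and is independent of the later ones, and

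$$\mathbb E\,z^{l+1}(z^{l'+1})^\top=\alpha K\,\mathbb E\,f(x^*,z^l)f(x^*,z^{l'})^\top .$$

Also, $J^{l\top}J^l/N$ converges to the covariance of $z^l$.

The map $f$ commutes with signed permutations. So all these covariances are multiples of $I$, and each $z^l$ has covariance $(q-r^2)I$. Writing $\mathbb Ez^l(z^{l+1})^\top=\tau_lI$, we get $\tau_0=0$ and $\tau_{l+1}=\Psi_K(\tau_l)$, where $\Psi_K(\tau)=\alpha\mathbb Ef(x^*,z)\cdot f(x^*,z')$ for $z,z'$ with cross covariance $\tau I$. The law of large numbers for $\nabla\bar\sigma(b)\cdot\nabla\bar\sigma(b')$ gives, uniformly on $[0,q-r^2]$,

$$\Psi_K(\tau)\to\Psi(\tau)=\frac{\alpha\gamma^2}{\lambda^2}\,\kappa'(r^2+\tau)\big[v-2\kappa(r)+\kappa(r^2+\tau)\big].$$

The function $\Psi$ is increasing and strictly convex. It fixes $q-r^2$ by (7), and its slope there is at most $1$ by (8). Its iterates from $0$ therefore converge to $q-r^2$. Hence $\mathbb E|f^t-f^{t-1}|^2$ is arbitrarily small for a suitable fixed $t$ and all large $K$.

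Take $J=J^t$, regarded as an $N\times K$ matrix orthogonal to $W^*$. Draw $P$ independent copies of $\omega$ and match them optimally to the rows of $(x^*,z^t)$. Call the matched marks $\omega_\mu=(x^*_\mu,z_\mu)$. For any $\delta>0$, suitable $t$ and large $K$, we have obtained

$$\frac1P\sum_\mu\Big(|x^{*\mu}-x^*_\mu|^2+\Big|\frac{J^\top\xi^\mu}{\sqrt N}-z_\mu-\sqrt\gamma\,\bar\zeta(\omega_\mu)\Big|^2\Big)\le\delta \tag{21}$$

with probability tending to one as $N\to\infty$.

Let $\mathcal F$ be generated by the teacher potentials, the iterates and the marks. The iteration observes finitely many left and right products with the input matrix $\Xi$. By Gaussian conditioning,

$$\Xi=\Xi_0+\Pi_1X,\qquad \Xi_0=\Xi-\Pi_1\Xi\,\Pi_2 .$$

The matrix $\Xi_0$ and the orthogonal projections $\Pi_1,\Pi_2$ are $\mathcal F$-measurable. The projections have bounded corank, and $\Pi_2W^*=\Pi_2J=0$. Given $\mathcal F$, the rows of $X$ are independent standard Gaussians in the range of $\Pi_2$. We may take the dimension $N'=N-O(1)$ of this range to be deterministic.

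**Step 3: planting.** Draw an independent standard Gaussian $N\times K$ matrix $Y$. Let $Y^\circ$ be the polar factor of $\Pi_2Y$, normalized by $Y^{\circ\top}Y^\circ=N'I$. Then $\mathbb E|Y-Y^\circ|^2=O(1)$.

Draw $\zeta_\mu\sim\pi_{\omega_\mu}$ independently. Define $X'$ like $X$, except that its rows satisfy

$$Y^{\circ\top}X'_\mu/\sqrt{N'}=y_\mu:=\zeta_\mu-\bar\zeta(\omega_\mu).$$

Let $\ell(\omega,\cdot)$ be the density of $y_\mu$ relative to the Gaussian. It is positive and continuous, and $\ln\ell(\omega,y)\le\Lambda+|\bar\zeta|\,|y|$.

Given $\mathcal F$, the likelihood ratio of $X'$ to $X$ is the partition function of Proposition 1 on $\{Q=I\}$. The dimension is $N'$, the teacher is $Y^\circ$ and the potential is $h=\ln\ell$. The relative entropy $\mathrm{KL}(X'\mid\mathcal F)$ is the expected logarithm of this ratio. It is symmetric in the marks, so their order is immaterial and the proposition applies.

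Write $R=Oa$ with $O$ orthogonal and $0\le a<I$, and choose $\Gamma=O(I-a)O^\top$ in (9). The first term there equals $\frac12\operatorname{tr}[a+\ln(I-a)]$. Moreover, we may write $Ry+z=O\sqrt a\,y_a$, where $y_a=\sqrt a\,y+\sqrt{I-a}\,\zeta'$.

As a function of $y_a$, the average $\mathbb E_\zeta\,\ell(\omega,O\sqrt a\,y_a+\Gamma^{1/2}\zeta)$ is a probability density relative to the Gaussian. By Gibbs' inequality, its expected logarithm is at most $\mathcal D(a)$. Now (20) and Lemma 2 give

$$\mathcal B(R,I)\le\tfrac12\sum_j\Theta(q+\gamma a_j)+K\,o_K(1)\le K\,o_K(1).$$

Hence $\mathbb E\,\mathrm{KL}(X'\mid\mathcal F)\le o_K(1)P$ for large $N$.

Talagrand's inequality [22] states that a law with relative entropy $\mathrm{KL}$ can be coupled to the standard Gaussian at mean square distance at most $2\,\mathrm{KL}$. We therefore couple $X$ and $X'$, given $\mathcal F$, so that

$$\mathbb E|X-X'|^2\le o_K(1)P . \tag{22}$$

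We take $X$ conditionally independent of $Y$ given $(\mathcal F,X')$.

**Step 4: the trial student and its energy.** Define

$$W_0=rW^*+J+\sqrt\gamma\,Y,$$

$$W_1=W_0D^\top(I-\mathbf e\mathbf e^\top)+(W^*+K^{-1}YD^\top)\,\mathbf e\mathbf e^\top .$$

Let $\widehat W$ be $W_1$ with its columns normalized. As $N\to\infty$, the order parameters of $W_0$ converge to $(rI,I)$. With $n=r(I-\mathbf e\mathbf e^\top)D\mathbf e$, those of $W_1$ converge to

$$R=r(I-\mathbf e\mathbf e^\top)D+\mathbf e\mathbf e^\top,\qquad Q=I+K^{-2}\mathbf e\mathbf e^\top+n\mathbf e^\top+\mathbf en^\top .$$

The normalizing factors are therefore $1+O(1/K)$. For large $K$, we have $\widehat W\in\mathcal A$ with probability tending to one.

Consider first the planted inputs $\Xi'=\Xi_0+\Pi_1X'$. They give the same potentials as $\Xi$ for $W^*$ and $J$. The rows of $\Xi'Y^\circ/\sqrt{N'}$ equal the $y_\mu$ up to a total squared error $o(P)$, for two reasons:

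- The matrix $\Xi_0\Pi_2$ has bounded rank and norm $O(\sqrt N)$, and $Y^\circ$ is a uniform frame. So $|\Xi_0Y^\circ|^2/N'$ is bounded in probability.
- Given $\mathcal F$, the $y_\mu$ are independent and centered. Applying $I-\Pi_1$ to their matrix gives an expected squared norm $O(\max_\mu\mathbb E[|y_\mu|^2\mid\omega_\mu])=o(P)$.

Replacing $Y^\circ$ by $Y$ adds a further error $o(P)$. Put $x_\mu=rx^*_\mu+z_\mu+\sqrt\gamma\,\zeta_\mu$. By (21), the potentials of $W_0$ are within mean square $O(\delta)$ of the $x_\mu$. Those of $\widehat W$ are then within mean square $O(\delta+1/K)$ of

$$\tilde x_\mu=Dx_\mu+t_\mu\mathbf e,\qquad t_\mu=\mathbf e\cdot(x^*_\mu-Dx_\mu).$$

Dropping the index, $\mathbf e\cdot\tilde x=\mathbf e\cdot x^*$, so the linear parts of student and teacher cancel. Furthermore, $|\sigma_0(\tilde x)-\sigma_0(x)|$ is at most $|t|/2$, and also at most

$$\frac{|t|}{K}\Big(\Big|\sum_k\operatorname{sign}(Dx)_k\Big|+\#\{k:|x_k|\le|t|/\sqrt K\}\Big).$$

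For Gaussian $\zeta$, this tends to zero in probability, and $t$ has uniformly subgaussian tails.

An event of Gaussian probability $p$ has probability at most $\mathbb P(\Lambda>m)+e^mp$ when $\zeta\sim\pi_\omega$, for every $m$. So the difference also tends to zero in $L^2$ under the planted law.

Let $\mathcal E=\frac12\mathbb E\,\mathbb E_{\pi_\omega}(\sigma_0(x)-\sigma_0(x^*))^2$, which is bounded in $K$. The function $\sigma$ is $1$-Lipschitz. By the law of large numbers, the planted energy of $\widehat W$ is at most $P(\mathcal E+O(\sqrt\delta)+o_K(1))$ with probability tending to one.

On $\mathcal A$, replacing $\Xi'$ by $\Xi$ changes the potentials by a total squared amount of at most $4|X-X'|^2$. At fixed $K$, the energy for the true inputs is $O(\|\Xi\|^2)$ uniformly in the weights, so events of vanishing probability are negligible. With (22), the true energy satisfies, for large $N$,

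$$\mathbb E\big[E(\widehat W)\,\mathbf 1_{\mathcal A}\big]\le P\big(\mathcal E+O(\sqrt\delta)+o_K(1)\big). \tag{23}$$

**Step 5: entropy.** Let $\nu$ be the law of $W_1$ given $(\mathcal F,X')$. Given $\mathcal F$ alone, $W_1$ has independent Gaussian rows with covariance $\gamma(I-\mathbf e\mathbf e^\top)+K^{-2}\mathbf e\mathbf e^\top$. On an $\mathcal F$-event of probability tending to one, its mean squared norm is $N(K+O(1))$. Its relative entropy is then $-\frac{KN}2(\ln\gamma+o_K(1))$.

Conditioning on $X'$ adds, on average, the mutual information of $Y$ and $X'$. This is at most the relative entropy of $X'$ given $(\mathcal F,Y)$, namely

$$\sum_\mu\big[\mathrm{KL}(\pi_{\omega_\mu})-\tfrac12|\bar\zeta(\omega_\mu)|^2\big].$$

The mean of this sum is $P\,[\mathbb E\Lambda-\beta\mathcal E-\frac12\mathbb E|\bar\zeta|^2]$.

Normalizing the columns of a standard Gaussian matrix produces the measure $dW$. The Gibbs variational principle, applied to $\nu$ conditioned on $\widehat W\in\mathcal A$, therefore gives

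$$\nu(\mathcal A)\ln Z_{\mathcal A}\ge-\beta\int_{\mathcal A}E(\widehat W)\,d\nu-\mathrm{KL}(\nu)-\ln2 .$$

We always have $0\ge\ln Z_{\mathcal A}\ge-C_K(N+\|\Xi\|^2)$, since $\mathcal A$ contains a neighborhood of $(rD,I)$. So the exceptional events and the factor $\nu(\mathcal A)$ contribute $o(N)$ to the expectation.

Inserting (23), the terms containing $\mathcal E$ cancel, and

$$\liminf_{N\to\infty}\frac{2\,\mathbb E\ln Z_{\mathcal A}}{KN}\ge\ln\gamma-2\alpha\,\mathbb E\Lambda+\alpha\,\mathbb E|\bar\zeta|^2-O(\sqrt\delta)-o_K(1).$$

By (18), (19) and (7), the first three terms converge to $F(r,q)=\Phi$. Letting $K\to\infty$ and then $\delta\to0$ proves the proposition. ∎

### A.7 Proof of Theorem 1

Propositions 1 and 2 show that $\mathbb E(\ln Z/(KN)-\Phi/2)_+$ vanishes in the double limit. The same then holds for every restricted partition function. Proposition 3 gives the matching lower bound on the expectations, and (a) and (c) follow.

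For (b), the order parameters which violate the stated inequalities for all $(r,q)\in\mathcal S$ form a closed set. By Proposition 2, there is a $c>0$ such that $2\mathcal B/K\le\Phi-c$ on this set for all large $K$. Proposition 1 and (a) show that its Gibbs weight is at most $e^{-cKN/4}$, with probability tending to one in the double limit. ∎

## References

[1] M. Biehl, E. Schlösser, M. Ahr, Phase transitions in soft-committee machines, Europhys. Lett. 44 (1998) 261–267.

[2] M. Ahr, M. Biehl, R. Urbanczik, Statistical physics and practical training of soft-committee machines, arXiv:cond-mat/9812197.

[3] E. Oostwal, M. Straat, M. Biehl, Hidden unit specialization in layered neural networks: ReLU vs. sigmoidal activation, arXiv:1910.07476.

[4] O. Citton, F. Richert, M. Biehl, Phase transition analysis for shallow neural networks with arbitrary activation functions, Physica A (2025).

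[5] A. Afanah, B. Rosenow, Continuous specialization transition in the soft committee machine with ReLU activation, arXiv:2603.20010.

[6] R. Pérez Ortiz, G. Nwemadji, J. Barbier, F. Gerace, A. Ingrosso, C. Lauditi, E. M. Malatesta, Generalization performance of narrow one-hidden layer networks in the teacher-student setting, arXiv:2507.00629.

[7] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová, The committee machine: Computational to statistical gaps in learning a two-layers neural network, arXiv:1806.05451.

[8] J.-C. Mourrat, Nonconvex interactions in mean-field spin glass models, Probab. Math. Phys. 2 (2021).

[9] S. Ghirlanda, F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, J. Phys. A 31 (1998) 9149.

[10] D. Panchenko, Free energy in the mixed p-spin models with vector spins, Ann. Probab. 46 (2018).

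[11] OpenAI, The free energy of the spherical random perceptron, preprint, github.com/openai/math (2026).

[12] H.-B. Chen, J.-C. Mourrat, On Hamilton-Jacobi equations and perceptron models, arXiv:2611.20870.

[13] F. Camilli, P. Contucci, F. Gerace, E. Mingione, Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281.

[14] E. Bolthausen, A Morita type proof of the replica-symmetric formula for SK, in: Statistical Mechanics of Classical and Disordered Systems, Springer, 2019.

[15] J. Ding, N. Sun, Capacity lower bound for the Ising perceptron, arXiv:1809.07742.

[16] E. Bolthausen, S. Nakajima, N. Sun, C. Xu, Gardner formula for Ising perceptron models at small densities, Proc. Mach. Learn. Res. 178 (2022) 1787–1911.

[17] B. Huang, Capacity threshold for the Ising perceptron, arXiv:2404.18902.

[18] F. Krzakala, L. Zdeborová, Hiding quiet solutions in random constraint satisfaction problems, Phys. Rev. Lett. 102 (2009) 238701.

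[19] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Relat. Fields 143 (2009) 1–40.

[20] A. Javanmard, A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, Inf. Inference 2 (2013) 115–144.

[21] C. Gerbelot, R. Berthier, Graph-based approximate message passing iterations, arXiv:2109.11905.

[22] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996) 587–600.
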